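# Absorbing Mixed Constraints into the Dynamics: The Exact Radius for Lipschitz Perturbations of Convex and Smooth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixed control/state constraint can be absorbed into the dynamics of a standard control system when a Lipschitz function of state and control retracts the controls onto the admissible ones. This paper determines exactly how large a nonsmooth perturbation this property withstands. We consider constraints $(u,f(x,u))\in G$ near a feasible point, where $G$ is a closed convex set in a product of two finite dimensional normed spaces and $f$ is Lipschitz, with constant $\theta$ in $u$. Provided there are enough state variables (more than the number of controls always suffices), all such constraints can be absorbed if and only if $\theta<\min\{\sigma,\rho\}$. Here $\sigma$ is the radius of metric regularity, and $1/\rho$ is the least norm of a linear solution operator for the equalities implicit in $G$. If $\rho\le\theta<\sigma$, the bounded slope condition still holds near the feasible point, yet there may be no Lipschitz feedback on any open set of states. With three or more controls, such a gap occurs for some data precisely when the control norm is not Euclidean. Versions are given for smooth constraint systems with convex target and control sets, and for equations in reflexive Banach spaces.

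**Key Words:** Optimal Control, Mixed Constraints, Radius Theorems, Lipschitz Selections, Nonsmooth Analysis.

**AMS Subject Classifications:** 49J52, 49J53, 49K40, 46B20

## 1 Introduction

The Maximum Principle, like much of control theory, is formulated in the first place for systems
$$\dot x(t)=F(t,x(t),u(t)),$$
in which $F$ is Lipschitz in $x$ and the control ranges over a set that does not depend on the state. A pure state constraint $h(t,x(t))\le0$ leaves this structure intact. A mixed constraint $u(t)\in S(x(t))$ does not.

The classical remedy is to *absorb* the mixed constraint. One looks for a Lipschitz map $\pi$ such that
$$\pi(x,v)\in S(x)\ \text{ for all } v,\qquad \pi(x,v)=v\ \text{ if } v\in S(x), \tag{1.1}$$
and passes to the system $\dot x=F(t,x,\pi(x,v))$, in which $v$ is free. The admissible state trajectories are unchanged, and so are any pure state constraints.

Boccia, de Pinho and Vinter [5] identify absorption as the idea behind necessary conditions for mixed constraints. For nonsmooth data they follow Clarke and de Pinho [7] and absorb the constraint into a differential inclusion instead. This requires only a Lipschitz-like dependence of $S(x)$ on $x$, the 'bounded slope' condition. Their approach leaves open when absorption in the stronger sense (1.1) is available. Parametrization theorems for convex valued multifunctions [2, Ch. 9] do not answer this, because $S(x)$ is rarely convex.

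The question is already present for an equality constraint
$$Au=f(x,u), \tag{1.2}$$
in which $A$ is a linear surjection and $f$ is Lipschitz, with constant $\theta$ in $u$. Two numbers are associated with $A$:
$$\sigma=\inf\{\|A^*\lambda\|:\|\lambda\|=1\},\qquad \rho=\sup\{1/\|B\|: B\text{ linear},\ AB=I\}\le\sigma .$$
If $\theta<\sigma$, the Lyusternik–Graves theorem [15] shows that the solution set depends on $x$ in a Lipschitz manner. If $\theta<\rho$, the contraction principle supplies a map $\pi$. The second argument confines all corrections to one fixed subspace, the range of $B$. One might expect a nonlinear construction to do better, and perhaps to reach $\sigma$.

The aim of this paper is to show that, given enough state variables, no construction does better, and to find the threshold for general convex constraints. In finite dimensions, for arbitrary norms, it is
$$\min\{\sigma,\rho\},$$
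where $\sigma$ is computed from the whole constraint and $\rho$ from its equality part alone (Thm. 2.2). The two directions of the proof are of different kinds.

1. Inequalities and convex control sets create no obstruction beyond loss of regularity (Thm. 2.3). A Newton type iteration, aimed at the relative interior of the constraint, can be stopped after a fixed number of steps.

2. If $\rho\le\theta<\sigma$, a dual certificate for the value of $\rho$ can be converted into solution sets of arbitrarily large area. A degree argument forces any Lipschitz feedback to sweep out such sets, which is impossible (Thm. 2.4).

The identification of $\sigma$ as the radius of metric regularity is due to Lewis [17] for convex processes, and to Dontchev, Lewis and Rockafellar [10] for general closed graphs in finite dimensions. For further radius theorems see [11], [13]. Continuous selections under regularity hypotheses go back to Bartle and Graves [4]; see also Dontchev [9]. Arutyunov, Izmailov and Zhukovskiy [1] obtain continuous selections for Lipschitz equations with surjective generalized Jacobians. Clarke's implicit function theorem [6] gives Lipschitz selections, but needs a fixed subspace on which all these Jacobians are invertible, and there need not be one [3]. Closest in spirit to our result is a theorem of Godefroy and Kalton [14]: a quotient map onto a separable Banach space that has a Lipschitz right inverse also has a bounded linear one. That theorem concerns the unperturbed operator. None of these results locates the size of perturbation at which Lipschitz solvability is lost.

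**Notation:** We write $\|\cdot\|$ for the given norms and the associated dual, quotient and operator norms, and $|\cdot|$ for the Euclidean norm in fixed coordinates. $\mathbb B_X$ is the open unit ball of $X$. $N_G$ is the normal cone of convex analysis and $\operatorname{aff}G$ is the affine hull. Lebesgue measure is $\operatorname{vol}$, and $\mathcal H^d$ is Euclidean Hausdorff measure.

We use two classical theorems. The *coarea formula* [12] states that, for Lipschitz $\varphi:\mathbb R^{d+k}\to\mathbb R^k$ and measurable $\Omega$,
$$\int_\Omega J(D\varphi)\,du=\int_{\mathbb R^k}\mathcal H^d(\Omega\cap\varphi^{-1}(w))\,dw,\qquad J(T):=\sqrt{\det TT^{\top}}.$$
*Borsuk's theorem* [8] states that a continuous odd map from the closed unit ball of $\mathbb R^d$ to $\mathbb R^d$, with no zero on the boundary, has odd degree.

## 2 The Radius of Absorption for a General Constraint

Let $X$ and $Y$ be nonzero finite dimensional normed spaces and let $G\subset X\times Y$ be closed and convex. Fix $(\bar u,\bar y)\in G$ and $\bar x\in\mathbb R^n$. For a function $f(x,u)$ with values in $Y$, we consider the mixed constraint
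$$(C)\qquad u\in S(x):=\{u:(u,f(x,u))\in G\}.$$
Its *equality part* is the constraint obtained by replacing $G$ with $\operatorname{aff}G$.

**Definition 2.1**

(a): The constraint *can be absorbed near* $(\bar x,\bar u)$ if there is a Lipschitz map $\pi$ satisfying (1.1) on a neighborhood of $(\bar x,\bar u)$. It *can be absorbed globally* if this neighborhood can be taken to be $\mathbb R^n\times X$.

(b): A *Lipschitz feedback* on $D\subset\mathbb R^n$ is a Lipschitz map $g:D\to X$ with $g(x)\in S(x)$ for all $x\in D$.

Put
$$L:=\operatorname{span}(G-G),\qquad E:=\{u:(u,0)\in L\},\qquad d:=\dim E,$$
and define two numbers in $[0,\infty]$:
$$\sigma:=\inf\{\|\beta\|:(\beta,\lambda)\in N_G(\bar u,\bar y),\ \|\lambda\|=1\},$$
$$\rho:=\sup\{1/\|B\|: B:Y\to X\text{ linear},\ (By,y)\in L\text{ for all }y\}.$$
Here $\inf\emptyset=1/0=\infty$ and $\sup\emptyset=0$. The functions $f$ to be considered are those satisfying

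**(H$_\theta$):** $f(\bar x,\bar u)=\bar y$ and, on a neighborhood of $(\bar x,\bar u)$, $f$ is Lipschitz and
$$\|f(x,u)-f(x,u')\|\le\theta\|u-u'\|.$$

**Theorem 2.2 (Radius of Absorption)** *Let $0\le\theta<\infty$ and $n>d$. The following are equivalent.*

(a): $\theta<\min\{\sigma,\rho\}$.

(b): *For every $f$ satisfying (H$_\theta$), the constraint $(C)$ can be absorbed near $(\bar x,\bar u)$.*

(c): *For every $f$ satisfying (H$_\theta$), the constraint $(C)$ has a Lipschitz feedback on a neighborhood of $\bar x$.*

*The implications* (a)$\Rightarrow$(b)$\Rightarrow$(c) *hold for all $n$. If $G$ is a cone and $(\bar u,\bar y)=0$, then* (a) *implies that $(C)$ can be absorbed globally, for every Lipschitz $f:\mathbb R^n\times X\to Y$ that is $\theta$-Lipschitz in $u$.*

The theorem rests on two further results. The first uses a constraint qualification that makes no reference to norms.

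**(CQ):** There is a compact convex set $\mathcal K$ of linear maps $X\to Y$ such that
$$f(x,u')-f(x,u)\in\mathcal K(u'-u)$$
for all $(x,u),(x,u')$ near $(\bar x,\bar u)$, and
$$M\in\mathcal K,\quad(-M^*\lambda,\lambda)\in N_G(\bar u,\bar y)\implies\lambda=0 .$$

If (H$_\theta$) holds with $\theta<\sigma$, then (CQ) holds with $\mathcal K=\{M:\|M\|\le\theta\}$. The first requirement then follows from the Hahn–Banach theorem, and the second from the definition of $\sigma$.

**Theorem 2.3 (Reduction to Equalities)** *Let $f$ be Lipschitz near $(\bar x,\bar u)$, with $f(\bar x,\bar u)=\bar y$, and assume (CQ).*

(a): *The bounded slope condition holds: for some $k_S$, every proximal normal $(\alpha,\beta)$ to the graph of $S(\cdot)$ at a point near $(\bar x,\bar u)$ satisfies $|\alpha|\le k_S|\beta|$.*

(b): *If the equality part of $(C)$ can be absorbed near $(\bar x,\bar u)$, then so can $(C)$.*

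For the second result, let $\mathcal F_\theta$ be the set of all $f:\mathbb R^n\times X\to Y$ with
$$\|f(x,u)-f(x',u')\|\le|x-x'|+\theta\|u-u'\|.$$
It is completely metrizable under locally uniform convergence.

**Theorem 2.4 (Generic Failure in the Gap)** *Assume $\rho\le\theta<\sigma$ and $n>d$. For all $f$ outside a meagre subset of $\mathcal F_\theta$, the equality part of $(C)$, and hence $(C)$ itself, has no Lipschitz feedback on any non-empty open subset of $\mathbb R^n$. There is an $f\in\mathcal F_\theta$ with this property and with $f(\bar x,\bar u)=\bar y$.*

**Corollary 2.5** *If the norm of $X$ comes from an inner product, then $\rho\ge\sigma$ for all $Y$, $G$ and $(\bar u,\bar y)$. If $\dim X\ge3$ and the norm does not come from an inner product, then $\rho<\sigma$ for some constraint (1.2) with $\dim Y=2$.*

Thm. 2.3 is proved in Section 4, and the other statements in Section 5.

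**Comments.**

(i): The absence of Lipschitz feedbacks excludes more than (1.1). It excludes every parametrization $u=\pi(x,v)$ of even a part of the admissible controls, with $v$ in an arbitrary set and $\pi$ Lipschitz in $x$. Yet the bounded slope condition holds. So, within the regular range $\theta<\sigma$, the value $\rho$ is where the constraints admitted in [5] and [7] cease to be always reducible to standard ones by such a substitution.

(ii): Absorbability of a single constraint does not depend on the norms. The norms describe what is known about the nonsmooth term. For example, separate Lipschitz bounds in each control coordinate correspond to a weighted $\ell^1$ norm on $X$.

(iii): The number $1/\rho$ is the value of a convex program, which is a linear program when the norms are polyhedral.

(iv): The threshold for $n\le d$ is not determined here.

## 3 Mixed Constraints in Explicit Form

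We now consider constraints in the format of [5, Section 3],
$$\phi(x,u)\in\Phi,\qquad u\in U, \tag{3.1}$$
where $\Phi\subset Y$ and $U\subset X$ are closed and convex, and $(\bar x,\bar u)$ is feasible. Write $U_0=\operatorname{span}(U-U)$ and $\Phi_0=\operatorname{span}(\Phi-\Phi)$. The cones $N_U$ and $N_\Phi$ are evaluated at $\bar u$ and $\phi(\bar x,\bar u)$. For a function $\psi$, let $\operatorname{lip}_u\psi$ be the infimum of its Lipschitz constants in $u$ over neighborhoods of $(\bar x,\bar u)$.

**Theorem 3.1 (Perturbations of Smooth Constraints)** *Let $\phi:\mathbb R^n\times X\to Y$ be continuously differentiable and $A=D_u\phi(\bar x,\bar u)$. Let $r^*=\min\{\sigma,\rho\}$, where*
$$\sigma=\inf\{\|A^*\lambda+\gamma\|:\lambda\in N_\Phi,\ \|\lambda\|=1,\ \gamma\in N_U\},$$
$$\rho=\sup\{1/\|B\|:B:Y\to U_0\text{ linear},\ (AB-I)Y\subset\Phi_0\}.$$
*Replace $\phi$ in (3.1) by $\phi+\psi$, where $\psi$ is locally Lipschitz and $\psi(\bar x,\bar u)=0$.*

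(a): *If $\operatorname{lip}_u\psi<r^*$, the perturbed constraint can be absorbed near $(\bar x,\bar u)$.*

(b): *If $r^*<\infty$ and $n>\dim\{u\in U_0:Au\in\Phi_0\}$, there is such a $\psi$ with $\operatorname{lip}_u\psi=r^*$ for which no neighborhood of $\bar x$ carries a Lipschitz feedback.*

For inequality constraints no smooth reference function is needed. Let $\partial_u\phi$ be the set of $u$-blocks of the matrices in Clarke's generalized Jacobian $\partial\phi(\bar x,\bar u)$.

**Theorem 3.2 (Nonsmooth Inequality Constraints)** *Let $\phi$ be Lipschitz near $(\bar x,\bar u)$ and let $\Phi$ have non-empty interior. Assume that*
$$M\in\partial_u\phi,\quad\lambda\in N_\Phi,\quad0\in M^*\lambda+N_U\implies\lambda=0 .$$
*Then (3.1) can be absorbed near $(\bar x,\bar u)$.*

The threshold for equations persists in infinite dimensions, even though the state remains finite dimensional.

**Theorem 3.3 (Equations in Banach Spaces)** *Let $A$ be a bounded linear map from a reflexive Banach space $X$ onto a Banach space $Y\neq\{0\}$. Define $\sigma$ and $\rho$ as after (1.2), with $\rho=0$ if $A$ has no bounded linear right inverse. Consider (1.2) for Lipschitz functions $f:\mathbb R^n\times X\to Y$ that are $\theta$-Lipschitz in $u$.*

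(a): *If $\theta<\rho$, every such equation can be absorbed globally.*

(b): *If $\rho<\theta<\sigma$, there exist $n$ and such an $f$, with values in a finite dimensional subspace, for which (1.2) is solvable for every $x$ but has no Lipschitz feedback on any non-empty open set.*

These theorems are proved in Section 6.

**Comments.**

(i): A gap occurs with two states, three controls and two equations. Give $X=\mathbb R^3$ the maximum norm, and take
$$Au=(u_1-u_3,\ u_2-u_3),\qquad\|y\|=\max\{|y_1|,|y_2|,|y_1-y_2|\}.$$
Then $\|Au\|=\max_iu_i-\min_iu_i$, so $\sigma=2$. Averaging over permutations of the coordinates shows that an optimal right inverse is given by $BAu=u-\frac13(u_1+u_2+u_3)(1,1,1)$. Its norm is $2/3$. Thus regularity is guaranteed exactly for $\theta<2$, and absorption exactly for $\theta<3/2$.

(ii): The ratio $\rho/\sigma$ can be arbitrarily small. Let the columns of $A$ be the $2^\kappa$ sign vectors $\varepsilon\in\{\pm1\}^\kappa$, with the $\ell^1$ norm on $X$ and the maximum norm on $Y$. Then $\sigma=1$. Averaging over sign changes shows that $B=2^{-\kappa}A^\top$ is optimal, whence
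$$1/\rho=2^{-\kappa}\sum_\varepsilon|\varepsilon_1+\dots+\varepsilon_\kappa|\sim\sqrt{2\kappa/\pi}.$$

(iii): Thm. 3.2 does not assume an inward pointing direction common to all $M\in\partial_u\phi$.

(iv): A Banach space not isomorphic to a Hilbert space has an uncomplemented closed subspace [18]. If the space is reflexive, Thm. 3.3(b) applies to the corresponding quotient map for every $\theta\in(0,1)$. In infinite dimensions we make no assertion about $\theta=\rho$.

## 4 Proof of Thm. 2.3

Translate so that $(\bar x,\bar u,\bar y)=0$. Then $\operatorname{aff}G=L$. Since $G$ is convex and contains $0$, we have $sG+tG=(s+t)G$ and $sG\subset(s+t)G$ for $s,t\ge0$. In this section spaces are identified with their duals by Euclidean inner products. The iteration is of the kind used by Graves [15] and Robinson [20]. What makes the outcome Lipschitz is that it can be stopped.

**Lemma 4.1** *There are $\alpha_0\in(0,1)$ and a Lipschitz map $z:Y\to X\times Y$ such that, for all $e\in Y$, writing $z(e)=(v,y)$,*
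$$z(e)\in|e|\,G,\qquad|z(e)|\le|e|,\qquad|e+Mv-y|\le\alpha_0|e|\quad\text{for all }M\in\mathcal K .$$

*Proof.* Let $|\lambda|=1$. By (CQ), the compact convex set $\{(-M^*\lambda,\lambda):M\in\mathcal K\}$ does not meet the closed convex cone $N_G(0)$. Strict separation gives $(v,y)$ in the polar of $N_G(0)$ with
$$\lambda\cdot(y-Mv)>0\quad\text{for all }M\in\mathcal K .$$
That polar is the closure of $\bigcup_{t>0}tG$. After a small perturbation and a scaling, we may therefore take $(v,y)\in G$.

The same pair serves for nearby $\lambda$. A Lipschitz partition of unity on the unit sphere yields a Lipschitz map $z_0(\lambda)=(v(\lambda),y(\lambda))\in G$ and $c>0$ with $\lambda\cdot(y(\lambda)-Mv(\lambda))\ge c$ for all $\lambda$ and $M$. Set $z(e)=\tau|e|z_0(e/|e|)$ and $z(0)=0$. Then
$$|e+Mv-y|^2\le(1-2c\tau+O(\tau^2))|e|^2$$
uniformly in $e$ and $M$. All the assertions hold for small $\tau>0$. $\square$

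**Step 1: the iteration.** Choose $g_0$ in the relative interior of $G$, and $c_0>0$ such that
$$q\in L,\quad|q-g_0|\le c_0\implies q\in G. \tag{4.1}$$
For $q=(v,y)$ define the residual $e_x(q)=f(x,v)-y$. Near the origin it is Lipschitz in $q$, with a constant $k$ independent of $x$. Put
$$c_1=\frac{k(2+|g_0|)}{1-\alpha_0},\qquad c_2=c_1+1 .$$

Let $\Pi$ be the Euclidean projection onto $G$. Given $(x,u)$, write $p=(u,f(x,u))$ and $\delta=|p-\Pi p|$. We take $(x,u)$ so near the origin that $c_2\delta\le1$ and $c_2|\Pi p|\le1$. Define $q_j=(v_j,y_j)$ by
$$q_0=(1-c_2\delta)\Pi p+\delta g_0,\qquad q_{j+1}=q_j+z(e_j),\qquad e_j:=e_x(q_j).$$
We have $|q_0-p|\le(2+|g_0|)\delta$ and $e_x(p)=0$, so $|e_0|\le k(2+|g_0|)\delta$. If $z(e_j)=(v,y)$, then $e_{j+1}=e_j+Mv-y$ for some $M\in\mathcal K$. Hence $|e_{j+1}|\le\alpha_0|e_j|$, and
$$\sum_{j\ge N}|q_{j+1}-q_j|\le\sum_{j\ge N}|e_j|\le c_1\alpha_0^N\delta\qquad(N\ge0). \tag{4.2}$$
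Since $\delta\le|p|$, these estimates show inductively that all iterates have size $O(|p|)$. They therefore stay where the hypotheses apply, if $(x,u)$ is small enough.

The limit $q_\infty=(v_\infty,y_\infty)$ satisfies $y_\infty=f(x,v_\infty)$ and
$$q_\infty\in(1-c_2\delta)G+c_1\delta G+\delta g_0=(1-\delta)G+\delta g_0\subset G. \tag{4.3}$$
Thus $v_\infty\in S(x)$, and $|v_\infty-u|\le(2+|g_0|+c_1)\delta$.

**Step 2: proof of (a).** Let $u\in S(x)$, with $(x,u)$ near the origin, and let $x'$ be near $x$. At $(x',u)$ we have $\delta\le|f(x',u)-f(x,u)|$. Step 1 gives $u'\in S(x')$ with $|u'-u|\le k_S|x'-x|$, for a fixed $k_S$. If $(\alpha,\beta)$ is a proximal normal at $(x,u)$, the choice $x'=x+t\alpha$ gives
$$t|\alpha|^2-k_St|\alpha||\beta|\le O(t^2)\quad\text{as }t\downarrow0 .$$
Hence $|\alpha|\le k_S|\beta|$.

**Step 3: proof of (b).** Let $\pi_L$ absorb the equality part. For an integer $N$ to be chosen, set
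$$\pi(x,u):=\pi_L(x,v_N).$$
This map is Lipschitz near the origin, being built from finitely many Lipschitz operations. If $u\in S(x)$, then $\delta=0$, every $q_j$ equals $p$, and $\pi(x,u)=u$.

In general, $q:=(\pi(x,u),f(x,\pi(x,u)))$ lies in $L$. Also $\pi_L(x,v_\infty)=v_\infty$. So (4.2) gives
$$|q-q_\infty|\le k'|v_N-v_\infty|\le k'c_1\alpha_0^N\delta,$$
where $k'$ depends only on the Lipschitz constants of $\pi_L$ and $f$. Fix $N$ with $k'c_1\alpha_0^N\le c_0$. By (4.1) and (4.3), $q\in(1-\delta)G+\delta G=G$. Thus $\pi(x,u)\in S(x)$. $\square$

**The conic case.** Suppose that $G$ is a cone, that $f$ is Lipschitz on the whole space, and that the inclusion in (CQ) holds everywhere. Start the iteration from $q_0=\Pi p+\delta g_0$. Because $G+G\subset G$, (4.3) is replaced by $q_\infty\in G+\delta g_0$. Neither smallness of $(x,u)$ nor $f(0,0)=0$ is now needed. It follows that $S(x)\ne\emptyset$ for all $x$, and that a global $\pi_L$ yields a global $\pi$.

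## 5 Proof of Theorems 2.4 and 2.2, and of Corollary 2.5

Again we translate so that $(\bar x,\bar u,\bar y)=0$. We first rewrite the equality part, assuming only that $\sigma>0$.

Since $L^\perp\subset N_G(0)$, no pair $(0,\lambda)$ with $\lambda\neq0$ annihilates $L$. So $L$ projects onto $Y$. Let $W=X/E$, with the quotient norm, and let $P:X\to W$ be the quotient map. There is a unique linear $Q:Y\to W$ with
$$L=\{(u,y):Pu=Qy\}.$$
For $\mu\in W^*$ we have $(P^*\mu,-Q^*\mu)\in L^\perp$ and $\|P^*\mu\|=\|\mu\|$. Consequently
$$\|Q\|\le1/\sigma,\qquad1/\rho=\min\{\|B\|:PB=Q\}. \tag{5.1}$$
The equality part of $(C)$ is the equation $Pu=Qf(x,u)$.

Until the end of the proof of Thm. 2.4 we assume $\rho\le\theta<\sigma$. Then $\rho>0$ and $\theta\|Q\|<1$. Both $d$ and $k:=\dim W$ are positive, since otherwise (5.1) gives $\rho\ge\sigma$. Choose coordinates in which
$$X=\mathbb R^d\times\mathbb R^k,\qquad W=\mathbb R^k,\qquad P(e,w)=w .$$
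If $\|M\|\le\theta$, then $\|(P-QM)^*\mu\|\ge(1-\theta\|Q\|)\|\mu\|$, so $P-QM$ is onto. By compactness there is $c\in(0,1]$ with
$$J(P-QM)\ge c\quad\text{for }\|M\|\le\theta,\qquad J(P)=1. \tag{5.2}$$

The first lemma is an instance of trace duality, familiar from the study of projection constants [21]. The second is the basic step in the construction of laminates [19].

**Lemma 5.1** *There are unit vectors $y_j\in Y$ and $\nu_j\in X^*$, weights $p_j>0$ with $\sum_{j=1}^Np_j=1$, and a linear map $R:W\to Y$, such that*
$$\sum_jp_j\nu_j(u)y_j=RPu\quad\text{for all }u,\qquad\operatorname{tr}(QR)=1/\rho .$$

*Proof.* The affine space $\{B:PB=Q\}$ has distance $1/\rho$ from the origin. So some linear functional of norm one is identically $1/\rho$ on it. The operator norm is the maximum of $\nu(By)$ over unit vectors $\nu$ and $y$. The dual unit ball is therefore the convex hull of these functionals, and our functional has the form
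$$B\mapsto\sum_jp_j\nu_j(By_j)=\operatorname{tr}(MB),\qquad Mu:=\sum_jp_j\nu_j(u)y_j .$$
It vanishes on the maps $y\mapsto\lambda(y)e$ with $e\in E$ and $\lambda\in Y^*$. Thus $M$ vanishes on $E$, and $M=RP$ for some $R$. Finally, if $PB=Q$, then $1/\rho=\operatorname{tr}(RPB)=\operatorname{tr}(QR)$. $\square$

**Lemma 5.2** *Let $\Omega\subset X$ be bounded and open, $\|\nu\|=1$, $t\in(0,1)$ and $\eta>0$. There are $\omega\in C_c^\infty(\Omega)$ and an open set $\Omega'\subset\Omega$ such that*
$$|\omega|\le\eta,\qquad\|D\omega\|\le1+\eta,\qquad D\omega=-t\nu\text{ on }\Omega',\qquad\operatorname{vol}\Omega'\ge(1-t-\eta)\operatorname{vol}\Omega .$$

*Proof.* There is a smooth 1-periodic function $b$ with $|b'|\le1$ and $b'=-t$ on an open interval of length $1-t$. Indeed, on the rest of the period $b'$ need only have mean $1-t<1$. Take $\zeta\in C_c^\infty(\Omega)$ with values in $[0,1]$, equal to $1$ on an open set of nearly full measure. Then $\omega(u)=\tau\zeta(u)\,b(\nu(u)/\tau)$ has the stated properties for small $\tau>0$. $\square$

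The next proposition is the point at which the exact value of $\rho$ enters.

**Proposition 5.3** *Among smooth maps $h:X\to Y$ with compact support in $\mathbb B_X$ and $\|Dh\|\le\theta$, the quantity $\mathcal H^d\{u\in\mathbb B_X:Pu=Qh(u)\}$ is unbounded.*

*Proof.* Write $C_i=(-\frac12,\frac12)^i$ and $C=C_{d+k}$. By scaling, we may replace $\mathbb B_X$ with $C$. Let $\mathcal A$ be the set of smooth $h$ with compact support in $C$ and $\|Dh\|\le\theta$. Put
$$\varphi_h=P-Qh,\qquad Z_h=C\cap\varphi_h^{-1}(0),\qquad a=\sup_{h\in\mathcal A}\mathcal H^d(Z_h).$$
The choice $h=0$ shows that $a\ge1$. Suppose that $a<\infty$.

**Step 1: flat parts count $a$ times.** We claim that, if $h\in\mathcal A$ and $Dh=0$ on an open set $\Omega\subset C$, then
$$a\,\mathcal H^d(Z_h\cap\Omega)+\mathcal H^d(Z_h\setminus\Omega)\le a. \tag{5.3}$$
On each component of $\Omega$ the map $h$ is constant, so $Z_h$ coincides there with a translate of $E$. We can therefore find finitely many disjoint cubes $z_i+r_iC\subset\Omega$, with $z_i\in Z_h$, for which $\sum_ir_i^d$ is as close as we wish to $\mathcal H^d(Z_h\cap\Omega)$. For any $h'\in\mathcal A$, the map
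$$u\mapsto h(u)+\sum_ir_ih'((u-z_i)/r_i)$$
belongs to $\mathcal A$. Its zero set contains the disjoint sets $Z_h\setminus\Omega$ and $z_i+r_iZ_{h'}$. Hence
$$\mathcal H^d(Z_{h'})\sum_ir_i^d+\mathcal H^d(Z_h\setminus\Omega)\le a .$$
Taking suprema gives (5.3).

**Step 2: a map that is mostly flat.** Fix $\theta'\in(0,\theta)$. We choose in turn a small $\epsilon>0$, a large $\ell$, and a small $\eta>0$. Let $\Omega_0=\ell C_d\times C_k$. Let $\chi$ be a smooth cutoff function, equal to $1$ on $\Omega_0$, with compact support in $(\ell+2)C_d\times2C_k$ and with derivative bounded independently of $\ell$. Set
$$h_0(u)=\epsilon\theta'\chi(u)RPu .$$
On the support of $\chi$, the vector $Pu$ is bounded independently of $\ell$. So $\|Dh_0\|\le\theta$ for small $\epsilon$, uniformly in $\ell$.

For $j=1,\dots,N$, apply Lemma 5.2 to $\Omega_{j-1}$, $\nu_j$ and $t=\epsilon p_j$. This gives a function $\omega_j$ and an open set $\Omega_j\subset\Omega_{j-1}$. Define
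$$h=h_0+\theta'\sum_j\omega_jy_j .$$
Outside $\Omega_0$ we have $Dh=Dh_0$. On $\Omega_{j-1}\setminus\Omega_j$, Lemma 5.1 gives
$$Dh=\theta'\Big(\epsilon\sum_{i\ge j}p_i\,y_i\otimes\nu_i+y_j\otimes D\omega_j\Big).$$
This has norm at most $\theta'(1+\epsilon+\eta)$, which is at most $\theta$ for small $\epsilon$ and $\eta$. Finally,
$$Dh=0\text{ on }\Omega_N,\qquad\operatorname{vol}\Omega_N\ge(1-\epsilon-N\eta)\ell^d. \tag{5.4}$$

**Step 3: comparison of volumes.** The image $\varphi_h(\Omega_0)$ lies in a neighborhood $V_\eta$, of radius $O(\eta)$, of the parallelepiped $(I-\epsilon\theta'QR)C_k$. For large $\ell$ and every $w\in V_\eta$, the rescaled map
$$u\mapsto(\ell+2)^{-1}h\big((0,w)+(\ell+2)u\big)$$
belongs to $\mathcal A$. Its zero set is a rescaled copy of the part of $\varphi_h^{-1}(w)$ in the cube $(0,w)+(\ell+2)C$, and this cube contains $\Omega_0$. By (5.3),
$$a\,\mathcal H^d(\varphi_h^{-1}(w)\cap\Omega_N)+\mathcal H^d\big(\varphi_h^{-1}(w)\cap(\Omega_0\setminus\Omega_N)\big)\le a(\ell+2)^d .$$
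Integrate over $w\in V_\eta$. The coarea formula and (5.2) give
$$a\operatorname{vol}\Omega_N+c\operatorname{vol}(\Omega_0\setminus\Omega_N)\le a(\ell+2)^d\operatorname{vol}V_\eta .$$
Since $a\ge c$ and $\operatorname{vol}\Omega_0=\ell^d$, the left side is nondecreasing in $\operatorname{vol}\Omega_N$, and we may insert (5.4). Divide by $\ell^d$, let $\eta\downarrow0$, and then let $\ell\to\infty$. Using $\operatorname{tr}(QR)=1/\rho$, we obtain
$$a(1-\epsilon)+c\epsilon\le a\det(I-\epsilon\theta'QR)=a\big(1-\epsilon\theta'/\rho+O(\epsilon^2)\big).$$
Comparing first order terms in $\epsilon$, and then letting $\theta'\uparrow\theta$, gives
$$c\le a(1-\theta/\rho)\le0 .$$
This contradicts $c>0$. $\square$

We also need a test for the coincidence of two solutions that involves only $d$ equations.

**Lemma 5.4** *There is a continuous, odd, positively homogeneous map $\Theta:X\to E$ such that*
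$$\Theta(v)=0,\quad\|Pv\|\le\theta\|Q\|\,\|v\|\implies v=0 .$$

*Proof.* Let $s(w)$ be the unique minimizer of $\|u\|^2+\eta|u|^2$ subject to $Pu=w$. The map $s$ is continuous, odd and positively homogeneous. For small $\eta>0$ we have $\|s(w)\|\le r\|w\|$, where $r\theta\|Q\|<1$. Put $\Theta(v)=v-s(Pv)$. Under the two conditions of the lemma, $\|v\|=\|s(Pv)\|\le r\theta\|Q\|\,\|v\|$, so $v=0$. $\square$

For $f\in\mathcal F_\theta$, the inequality in Lemma 5.4 holds whenever $v$ is the difference of two solutions of $Pu=Qf(x,u)$ with the same $x$.

**Proof of Theorem 2.4.**

All feedbacks in this proof refer to the equality part. Fix a closed ball $D\subset\mathbb R^n$. For each integer $K$, the set of $f\in\mathcal F_\theta$ that admit a feedback on $D$ with supremum norm and Lipschitz constant at most $K$ is closed, by the Arzelà–Ascoli theorem. Countably many balls suffice. So the first assertion follows once we show that the functions with no Lipschitz feedback on $D$ are dense. We may assume that $D$ is centered at $0$.

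**Step 1: preparation.** In any normed space and for $r\ge0$, the map
$$T_r(v)=(1-r/\|v\|)^+v,\qquad T_r(0)=0,$$
is 1-Lipschitz in $r$. It is also 1-Lipschitz in $v$. To check this, let $\|v\|\ge\|v'\|$. If $\|v'\|\le r$, then $\|T_rv-T_rv'\|=(\|v\|-r)^+\le\|v-v'\|$. Otherwise,
$$\|T_rv-T_rv'\|\le\Big(1-\frac r{\|v\|}\Big)\|v-v'\|+\frac r{\|v\|}(\|v\|-\|v'\|)\le\|v-v'\|.$$

Mollifying in $u$, and replacing $x$ by $T_{2\delta}(x)$, both preserve $\mathcal F_\theta$. It is therefore enough to approximate functions $f$ for which
$$f(x,u)=\bar f(u)\quad\text{when }|x|\le2\delta,$$
where $\bar f$ is smooth, $\delta>0$ and $\{|x|\le2\delta\}\subset D$. The set $Z=\{u:Pu=Q\bar f(u)\}$ is non-empty, by the conic case of Section 4 applied to $L$. By (5.2) it is a smooth $d$-dimensional manifold.

**Step 2: the perturbation.** Write $x=(\xi,t)\in\mathbb R^d\times\mathbb R^{n-d}$. Let $\Delta=\{|\xi|\le\delta\}$ and $\gamma=1/(6\theta)$. Choose a sequence $(b_i)$ that is dense, in the supremum norm, among the $\gamma$-Lipschitz maps $\Delta\to Z$, and in which every term recurs infinitely often. Extend each $b_i$ to $\mathbb R^d$ by composing it with the projection onto $\Delta$.

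Since $n>d$, there are distinct points $t_i\to0$ with $0<|t_i|<\delta/2$. Choose $0<r_i<\gamma|t_i|$ so small that the closed convex sets
$$O_i=\{x:\operatorname{dist}(x,\Delta\times\{t_i\})\le r_i/\gamma\}$$
are disjoint. They lie in $\{|x|\le2\delta\}$ and do not meet $\{t=0\}$. By Prop. 5.3 there are maps $h_i$, of the kind described there, such that
$$\Sigma_i:=r_i\{u\in\mathbb B_X:Pu=Qh_i(u)\}\quad\text{satisfies}\quad\mathcal H^d(\Sigma_i)\ge i. \tag{5.5}$$

For $b\in X$ and $r>0$, put
$$\Psi_i(b,r,u)=\bar f\big(b+T_r(u-b)\big)+r\,h_i\big((u-b)/r\big),\qquad\Psi_i(b,0,u)=\bar f(u).$$
The first term is constant on $\{\|u-b\|\le r\}$, and the second vanishes outside this ball. So $\Psi_i$ is $\theta$-Lipschitz in $u$. It is $3\theta$-Lipschitz in $b$. It is also $3\theta$-Lipschitz in $r$, because $\|h_i(v)-Dh_i(v)v\|\le2\theta$ for all $v$.

Define
$$\tilde f(x,u)=\Psi_i\big(b_i(\xi),\ r_i-\gamma\operatorname{dist}(x,\Delta\times\{t_i\}),\ u\big)\quad\text{for }x\in O_i,$$
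and $\tilde f=f$ elsewhere. The modification on $O_i$ is Lipschitz in $x$ with constant $6\theta\gamma=1$. It agrees with $f$ on $\partial O_i$ and differs from $f$ by at most $3\theta r_i$. Making finitely many of these modifications gives an element of $\mathcal F_\theta$, and $\tilde f$ is the uniform limit of such elements. Hence $\tilde f\in\mathcal F_\theta$. By taking the $r_i$ small, we can make $\tilde f$ as close to $f$ as we wish.

By construction, for $\xi\in\Delta$ and $z\in\Sigma_i$,
$$u=b_i(\xi)+z\quad\text{solves}\quad Pu=Q\tilde f((\xi,t_i),u). \tag{5.6}$$

**Step 3: an essential intersection.** Suppose that $g$ is a Lipschitz feedback for $\tilde f$ on $D$. Then $g^0:=g(\cdot,0)$ maps $\Delta$ into $Z$. By Rademacher's theorem, $g^0$ is differentiable at some interior point $\xi_0$. Its derivative takes values in the tangent space $\mathcal T$ of $Z$ at $g^0(\xi_0)$.

Let $\Gamma$ be a smooth local parametrization of $Z$ with $\Gamma(0)=g^0(\xi_0)$. For small $\mu>0$, the map $b(\xi)=\Gamma(\mu(\xi-\xi_0))$ is defined and $\gamma$-Lipschitz on $\Delta$. Avoiding finitely many values of $\mu$, we can also arrange that
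$$H:=Dg^0(\xi_0)-\mu D\Gamma(0)$$
is an isomorphism from $\mathbb R^d$ onto $\mathcal T$.

Every $v\in\mathcal T$ satisfies $Pv=QD\bar f(g^0(\xi_0))v$. By Lemma 5.4, the odd map $\Theta\circ H:\mathbb R^d\to E$ vanishes only at $0$. By Borsuk's theorem it has nonzero degree on the unit ball. Moreover,
$$\tau^{-1}\Theta\big((g^0-b)(\xi_0+\tau\zeta)\big)\to\Theta(H\zeta)\quad\text{as }\tau\downarrow0,$$
uniformly for $|\zeta|\le1$. So, on a small closed ball $V\subset\Delta$ about $\xi_0$, the map $\Theta\circ(g^0-b)$ has no boundary zero and has nonzero degree. Since the degree is stable under uniform perturbations, there is $\eta>0$ such that
$$v:V\to X\text{ continuous},\quad\sup_V\|v-(g^0-b)\|\le3\eta\implies\Theta\circ v\text{ has a zero}. \tag{5.7}$$

**Step 4: the contradiction.** For infinitely many $i$ we have
$$\sup_V\|b_i-b\|\le\eta,\qquad\sup_V\|g(\cdot,t_i)-g^0\|\le\eta,\qquad r_i\le\eta .$$
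Take such an $i$ and any $z\in\Sigma_i$. By (5.7), there is $\xi\in V$ with
$$\Theta\big(g(\xi,t_i)-b_i(\xi)-z\big)=0 .$$
By (5.6), the argument of $\Theta$ is a difference of two solutions with the same $x$. By Lemma 5.4 it is zero.

Thus the image of $V$ under $g(\cdot,t_i)-b_i$ contains all of $\Sigma_i$. These maps have a common Lipschitz constant and $V\subset\mathbb R^d$ is bounded, so their images have uniformly bounded $\mathcal H^d$ measure. This contradicts (5.5), and the first assertion is proved.

For the last assertion, Baire's theorem provides an $f\in\mathcal F_\theta$ with no Lipschitz feedback on any open set. By the conic case of Section 4, there is $u_0$ with $(u_0,f(0,u_0))\in L$. The function $f(x,u+u_0)-f(0,u_0)$ vanishes at the origin, and its solution sets are those of $f$ translated by $-u_0$. $\square$

**Proof of Theorem 2.2.**

(a)$\Rightarrow$(b). Choose $B$ as in the definition of $\rho$, with $\theta\|B\|<1$. Let $\Pi_E$ be a linear projection of $X$ onto $E$. For $(x,u)$ near the origin, the contraction principle gives a unique small solution $v=\pi_L(x,u)$ of
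$$v=\Pi_E\big(u-Bf(x,u)\big)+Bf(x,v),$$
and $\pi_L$ is Lipschitz. Since $v-Bf(x,v)\in E$, we have $(v,f(x,v))\in L$. If $(u,f(x,u))\in L$, then $u-Bf(x,u)\in E$, and so $v=u$. Thus $\pi_L$ absorbs the equality part.

As $\theta<\sigma$, (CQ) holds, and Thm. 2.3 gives (b). When $f$ is globally Lipschitz and $\theta$-Lipschitz in $u$, the map $\pi_L$ is global. The conic case of Section 4 then gives the last assertion of the theorem.

(b)$\Rightarrow$(c). Take $g=\pi(\cdot,0)$.

(c)$\Rightarrow$(a). If $\rho\le\theta<\sigma$, then (c) fails by Thm. 2.4. If $\theta\ge\sigma$, we use the rank one perturbation of [17], [10]. The infimum defining $\sigma$ is attained at some $(\beta,\lambda)$. Choose a unit vector $y_0$ with $\lambda(y_0)=1$, and put
$$f(x,u)=(x_1-\beta(u))\,y_0 .$$
This function satisfies (H$_\theta$). If $u\in S(x)$, then $x_1=\beta(u)+\lambda(f(x,u))\le0$. So $S(x)$ is empty for $x_1>0$, and (c) fails. $\square$

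**Proof of Corollary 2.5.**

Let $X$ be an inner product space. We may assume $\sigma>0$. Then $P$ maps the orthogonal complement of $E$ isometrically onto $W$. Composing the inverse of this isometry with $Q$ gives $B$ with $PB=Q$ and $\|B\|=\|Q\|$. By (5.1), $\rho\ge\sigma$.

Conversely, let $\dim X\ge3$, and suppose that $\rho\ge\sigma$ for all constraints (1.2) with $\dim Y=2$. Given a two dimensional subspace of $X^*$, let $A$ be the quotient map of $X$ by its annihilator. Then $\sigma=1$, so $A$ has a right inverse $B$ of norm one. The map $A^*B^*$ is a projection of norm one onto the given subspace. Kakutani's theorem [16] states that a normed space of dimension at least three is an inner product space if every two dimensional subspace is the range of such a projection. Hence $X^*$, and so $X$, is an inner product space. $\square$

## 6 Proof of Theorems 3.1, 3.2 and 3.3

**Proof of Theorem 3.1.**

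Take $\bar y=0$ and
$$G=\{(u,y):u\in U,\ \phi(\bar x,\bar u)+A(u-\bar u)+y\in\Phi\},$$
$$f(x,u)=\psi(x,u)+\phi(x,u)-\phi(\bar x,\bar u)-A(u-\bar u).$$
The perturbed constraint is then $(C)$. The correspondence between $\psi$ and $f$ is a bijection of the locally Lipschitz functions vanishing at $(\bar x,\bar u)$, and $\operatorname{lip}_uf=\operatorname{lip}_u\psi$.

The set $G$ is the preimage of $U\times\Phi$ under an affine isomorphism. Therefore
$$N_G(\bar u,0)=\{(A^*\lambda+\gamma,\lambda):\lambda\in N_\Phi,\ \gamma\in N_U\},\qquad L=\{(u,y):u\in U_0,\ Au+y\in\Phi_0\}.$$
After replacing $B$ by $-B$, the numbers $\sigma$, $\rho$ and $d$ are those in the statement. Assertion (a) follows from Thm. 2.2.

For (b), use the globally defined $f$ given by the proof of (c)$\Rightarrow$(a) with $\theta=r^*$. The corresponding $\psi$ has $\operatorname{lip}_u\psi\le r^*$, and strict inequality is excluded by (a). $\square$

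**Proof of Theorem 3.2.**

Take $G=U\times\Phi$ and $f=\phi$. By compactness, the implication in the hypothesis persists for all $M$ in a small compact convex neighborhood $\mathcal K$ of $\partial_u\phi$. Upper semicontinuity of the generalized Jacobian and the mean value theorem [6, Props. 2.6.2 and 2.6.5] give $\phi(x,u')-\phi(x,u)\in\mathcal K(u'-u)$ near $(\bar x,\bar u)$. So (CQ) holds.

Since $\Phi$ has non-empty interior, the equality part is just $u\in\operatorname{aff}U$. It is absorbed by an affine projection, and Thm. 2.3 applies. $\square$

**Proof of Theorem 3.3.**

For (a), choose a right inverse $B$ with $\theta\|B\|<1$. Let $\pi(x,u)$ be the unique solution $v$ of $v=(I-BA)u+Bf(x,v)$. This map is Lipschitz and satisfies (1.1).

For (b), consider pairs $\iota=(Y_0,X_0)$, where $Y_0\subset Y$ is a nonzero finite dimensional subspace and $X_0\subset X$ is a proper closed subspace of finite codimension. These pairs are directed by enlarging $Y_0$ and shrinking $X_0$. Define
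$$L_\iota=\{(u+X_0,Au):Au\in Y_0\}\subset(X/X_0)\times Y_0,$$
and let $\sigma_\iota$ and $\rho_\iota$ be the numbers of Section 2 for $G=L_\iota$. Every unit vector of $Y_0$ has preimages under $A$ of norm at most $1/\sigma+\eta$, for each $\eta>0$. Testing elements of $L_\iota^\perp$ on these shows that $\sigma_\iota\ge\sigma$.

We claim that $\rho_\iota\le\theta$ for some $\iota$. Otherwise, for every $\iota$ there is a linear $B_\iota$ with $\|B_\iota\|\le1/\theta$ and $(B_\iota y,y)\in L_\iota$ for all $y\in Y_0$. By reflexivity, $B_\iota y$ has a representative $b_\iota(y)\in X$ of norm at most $\|y\|/\theta$. Put $b_\iota(y)=0$ for $y\notin Y_0$. By weak compactness and Tychonoff's theorem, a subnet of $(b_\iota)$ converges pointwise weakly to a map $B$ with $\|B(y)\|\le\|y\|/\theta$.

For $\nu\in X^*$, the function $\nu\circ b_\iota$ is linear on $Y_0$ as soon as $X_0\subset\ker\nu$. Hence $B$ is linear. For $\lambda\in Y^*$, we have $\lambda(Ab_\iota(y))=\lambda(y)$ on $Y_0$ as soon as $X_0\subset\ker A^*\lambda$. Hence $AB=I$. This gives $\rho\ge\theta$, contrary to hypothesis, and the claim follows.

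For such an $\iota$ we have $\rho_\iota\le\theta<\sigma_\iota$. Take $n>\dim(X/X_0)$, let $\tilde f$ be the function given by Thm. 2.4 for $L_\iota$, and put
$$f(x,u)=\tilde f(x,u+X_0).$$
The quotient map $X\to X/X_0$ carries the solutions of (1.2) onto the solutions of $(\tilde u,\tilde f(x,\tilde u))\in L_\iota$. The latter exist for every $x$, by the conic case of Section 4, so (1.2) is solvable for every $x$. A Lipschitz feedback for (1.2) on an open set would project to one for $\tilde f$, and there is none. $\square$

## References

[1] A. V. Arutyunov, A. F. Izmailov and S. E. Zhukovskiy, *Continuous Selections of Solutions for Locally Lipschitzian Equations*, J. Optim. Theory Appl., 185, 2020, pp. 679–699.

[2] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[3] D. Bartl and M. Fabian, *Can Pourciau's Open Mapping Theorem Be Derived from Clarke's Inverse Mapping Theorem Easily?*, J. Math. Anal. Appl., 497, 2021.

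[4] R. G. Bartle and L. M. Graves, *Mappings between Function Spaces*, Trans. Amer. Math. Soc., 72, 1952, pp. 400–413.

[5] A. Boccia, M. d. R. de Pinho and R. B. Vinter, *Optimal Control Problems with Mixed and Pure State Constraints*, SIAM J. Control Optim., 54, 2016, pp. 3061–3083.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley-Interscience, New York, 1983.

[7] F. H. Clarke and M. d. R. de Pinho, *Optimal Control Problems with Mixed Constraints*, SIAM J. Control Optim., 48, 2010, pp. 4500–4524.

[8] K. Deimling, *Nonlinear Functional Analysis*, Springer, Berlin, 1985.

[9] A. L. Dontchev, *A Local Selection Theorem for Metrically Regular Mappings*, J. Convex Anal., 11, 2004, pp. 81–94.

[10] A. L. Dontchev, A. S. Lewis and R. T. Rockafellar, *The Radius of Metric Regularity*, Trans. Amer. Math. Soc., 355, 2003, pp. 493–517.

[11] A. L. Dontchev and R. T. Rockafellar, *Regularity and Conditioning of Solution Mappings in Variational Analysis*, Set-Valued Anal., 12, 2004, pp. 79–109.

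[12] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[13] H. Gfrerer and A. Y. Kruger, *The Radius of Metric Regularity Revisited*, arXiv:2210.13790, 2022.

[14] G. Godefroy and N. J. Kalton, *Lipschitz-Free Banach Spaces*, Studia Math., 159, 2003, pp. 121–141.

[15] L. M. Graves, *Some Mapping Theorems*, Duke Math. J., 17, 1950, pp. 111–114.

[16] S. Kakutani, *Some Characterizations of Euclidean Space*, Japan. J. Math., 16, 1939, pp. 93–97.

[17] A. S. Lewis, *Ill-Conditioned Convex Processes and Conic Linear Systems*, Math. Oper. Res., 24, 1999, pp. 829–834.

[18] J. Lindenstrauss and L. Tzafriri, *On the Complemented Subspaces Problem*, Israel J. Math., 9, 1971, pp. 263–269.

[19] S. Müller, *Variational Models for Microstructure and Phase Transitions*, in Lecture Notes in Math., vol. 1713, Springer, Berlin, 1999, pp. 85–210.

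[20] S. M. Robinson, *Stability Theory for Systems of Inequalities, Part II: Differentiable Nonlinear Systems*, SIAM J. Numer. Anal., 13, 1976, pp. 497–513.

[21] N. Tomczak-Jaegermann, *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*, Longman, Harlow, 1989.
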